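# On the Expressivity of Finite-Memory Reward: Tasks and Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Some tasks cannot be expressed by a Markov reward, and the usual remedy is to give the reward function memory. We determine, task by task and up to a polynomial, how much memory is needed. Our results hold in every finite environment in which all policies return to the start state. We first prove that any determinant whose entries are affine in the agent's behavior is exactly the value function of a polynomial-size reward machine. It follows that the number of machine states needed to express a set of acceptable policies is polynomially equivalent to the size of the smallest determinant that separates it from the other policies. This size does not depend on the environment. Strict policy orders obey the same law, up to factors for horizon and precision. For sets of acceptable policies, we then construct machines that need no transition probabilities and that a history-dependent agent cannot exploit. We also characterize deterministic machines and machines whose memory the agent can see.

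## 1 Introduction

What does it cost to express a goal as a reward? Abel et al. [1] examined the reward hypothesis through a designer, Alice, who must convey a task to an agent, Bob. They found simple tasks that no Markov reward conveys. They left open a precise description of the inexpressible tasks, the power of history-based reward, and the case in which Alice does not know the environment.

Unrestricted dependence on history is an unsatisfying repair, since it lets Alice record Bob's whole policy and look it up in a table. The useful question is which tasks she can express with a small amount of added state. We answer it in three steps.

**1. An Account of Cost.** We measure a task by the number of states in the smallest reward machine that realizes it. Markov rewards are the machines with one state. We compare this number with an algebraic one: the dimension of the smallest matrix, with entries affine in the policy, whose determinant sorts the policies as the task requires.

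**2. Expressivity of Finite-Memory Reward.** For every behavioral set of acceptable policies in every recurrent environment, the two numbers are polynomially equivalent (Theorem 4.2). One direction is Cramer's rule. The other is the main work. Alice cannot alter or steer the environment. She sees Bob's action only in the states he visits, and both his chance of visiting them and the discount incurred depend on his policy. We show that a small machine can cancel all of these effects exactly (Theorem 4.1).

**3. Consequences.** A set of acceptable policies that is cheap in one environment is cheap in every recurrent environment where it is expressible at all (Corollary 4.3). Alice need only know which transitions are possible, and she can keep a history-dependent Bob from exploiting her reward (Theorem 4.4). There are matching characterizations for deterministic machines and for visible memory (Theorems 4.5 and 4.6). Tasks can also be combined by arbitrary Boolean formulas at polynomial cost (Theorem 4.7).

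## 2 Background

An environment is a controlled Markov process $E=(\mathcal S,\mathcal A,T,\gamma,s_0)$ with $n\ge2$ states, $k\ge2$ actions and $0<\gamma<1$. Its *supports* are the sets $\{s':T(s'\mid s,a)>0\}$. It is *rational* if $T$ and $\gamma$ are, and then $|E|$ is its bit length. We write $\Pi$ for the set of policies $\pi:\mathcal S\to\mathcal A$ and $V^\pi$ for start-state value. Each $\mathrm{poly}(\cdot)$ denotes a universal polynomial.

We use two task types from [1].

- A *set of acceptable policies* (SOAP) is a nonempty $\Pi_G\subseteq\Pi$. It is realized under the *range* criterion if each member has higher value than each nonmember. The *equal* criterion also requires the members to have the same value.
- A *policy order* (PO) is a collection of comparisons $\pi<\pi'$ and ties $\pi\sim\pi'$. It is realized if the values obey all of them, and it is *strict* if it demands no ties.

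### 2.1 Other Perspectives on Reward and Memory

**Limits of Markov Reward.** Bowling et al. [9] give axioms under which preferences over lotteries on histories admit a Markov reward. Skalse and Abate [20] show that nonlinear multi-objective orders do not admit one. Subramani et al. [21] compare seventeen formalisms, and Miura [14] characterizes the SOAPs expressible by vector rewards. These works concern whether a representation exists. Abel and Ho [3] observe that computational complexity and description length have been largely missing from such accounts.

**Reward with Memory.** Adding state to make reward Markov goes back to Bacchus et al. [6]. We use reward machines [24] in their probabilistic form [10]. The closest predecessor is Abel et al. [2], who separate the reward's state from the environment's and construct realizing rewards for one task type. Malegaonkar et al. [13] give a memory lower bound for a particular partially observed reward. We characterize the least memory of each task.

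**Composing Tasks.** Tasse et al. [23] develop a Boolean algebra for goal-reaching tasks. Theorem 4.7 instead takes Boolean combinations of the sets of acceptable policies.

**Determinants and Small Space.** Representation by determinants originates with Valiant [26]. The sign of a determinant captures probabilistic logarithmic space [4], and evaluating a policy in a finite-horizon MDP is complete for that class [16]. That reduction designs the MDP. Here the environment is given, and the machine must learn the policy by watching it.

Our proofs adapt several classical tools to this restriction: the simulation of weighted automata by probabilistic ones [25], isolation [15, 5], inductive counting [11, 22], von Neumann's coin [27], and rational approximation of the sign function [17, 7].

## 3 An Account of Cost: Memory and Determinantal Size

### 3.1 Machines and Environments

**Definition 3.1.** A *reward machine* has a finite state set $U$, an initial state $u_0$, an update kernel $\delta(u'\mid u,s,a)$ and a real reward function $R(u,s,a)$. At time $t$ it pays $R(u_t,s_t,a_t)$ and draws $u_{t+1}$ from $\delta(\cdot\mid u_t,s_t,a_t)$, independently of $s_{t+1}$. It is *deterministic* if $\delta$ is. The *memory* $\mathrm{mem}_E(\mathscr T)$ of a task $\mathscr T$ is the least $|U|$ among machines that realize $\mathscr T$ in $E$.

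The machine never affects the environment. Except in Theorem 4.6, Bob does not see its state.

**Definition 3.2.** An environment is *recurrent* if, under each $\pi\in\Pi$, the state $s_0$ is reachable from every state that is reachable from $s_0$.

An episodic environment run with resets is recurrent, provided every policy finishes its episodes. So is any environment with a positive restart probability. Different policies may reach different states, and return times may be exponentially long.

A policy $\pi$ *uses* $(s,a)$ if it reaches $s$ with positive probability and $\pi(s)=a$. Policies that use the same pairs are *equivalent*, and no reward distinguishes them. A task is *behavioral* if it is unchanged when policies are replaced by equivalent ones. Every realizable SOAP is behavioral, and a PO can be closed under such replacements without changing which machines realize it.

Fix a default action $a_1$. We write $\bar\pi$ for the policy equivalent to $\pi$ that takes $a_1$ in every state that $\pi$ does not reach.

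### 3.2 Determinants and Programs

Encode $\pi$ by the bits $x_{s,a}=\mathbf 1[\pi(s)=a]$, and write $f(\pi)$ for a polynomial $f(x)$ evaluated at these bits.

**Definition 3.3.** Let $A(x)$ be a square matrix of real affine functions of $x$. It *represents*

- a range-SOAP if $\det A(\pi)$ is positive on $\Pi_G$ and negative elsewhere;
- an equal-SOAP if $\det A(\pi)=0$ exactly on $\Pi_G$;
- a PO if the numbers $\det A(\pi)$ obey it.

The *determinantal size* $\mathrm{dc}(\mathscr T)$ is the least dimension of such a matrix. The *integer size* $\mathrm{dc}_{\mathbb Z}(\mathscr T)$ is the least $D$ for which one exists with dimension at most $D$ and integer coefficients of magnitude at most $2^D$.

An *algebraic branching program*, or simply a *program*, is a directed acyclic multigraph with a source, a sink and affine edge labels. It computes the sum, over source–sink paths, of the product of the labels. Programs and determinants simulate each other at polynomial cost (Appendix B).

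**Recap.** Memory is defined through the environment, while determinantal size depends only on the task. Table 1 lists the equivalences we prove.

| Task and machine | Memory is polynomially equivalent to the size of | Theorem |
|---|---|---|
| range-SOAP | a determinant with the right signs | 4.2 |
| equal-SOAP | a determinant with the right zeros | 4.2 |
| strict PO | a determinant with the right order, up to horizon and precision | 4.2 |
| SOAP, deterministic machine | an integer determinant, in noisy rational environments | 4.5 |
| equal-SOAP, visible memory | a nondeterministic branching program for the bad policies | 4.6 |

*Table 1: The cost of behavioral tasks in recurrent environments. The polynomials also involve the size of the environment.*

## 4 Analysis: The Expressivity of Finite-Memory Reward

We state the results here and prove them in Appendix B.

### 4.1 The Memory of SOAPs and POs

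Our first theorem lets Alice prescribe the value function itself.

**Theorem 4.1.** *Let $E$ be recurrent and let $f$ be computed by a program with $d$ nodes. There is a machine with $O(d\,n^{10}k\log k)$ states such that*
$$V^\pi=f(\bar\pi)\qquad\text{for every }\pi\in\Pi.$$
*If all transitions have positive probability, $O(dnk)$ states suffice.*

The bound does not depend on $\gamma$, on the smallest transition probability, or on return times. We have not optimized its exponent.

**Example: A Fork with Resets.** Suppose that $s_0$ leads to *left* with probability $p$ and to *right* otherwise, and that both lead back to $s_0$. Alice wants different actions in the two branches. Her machine checks that the first episode goes left and the second goes right. If they do, and the two actions differ, it pays $1/(\gamma^3p(1-p))$. The value is then exactly the indicator of her task.

In a general environment, the number of routes to a state depends on the policy and may be zero. The proof builds a signed combination of route counts that equals one whenever a route exists. This leads to our main result.

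**Theorem 4.2.**

*(a) For every recurrent $E$ and every behavioral SOAP or PO,*
$$\mathrm{mem}_E(\mathscr T)=O\big(\mathrm{dc}(\mathscr T)^3\,n^{10}k\log k\big).$$

*(b) For every $E$ and every SOAP, under either criterion,*
$$\mathrm{dc}(\mathscr T)\le n\cdot\mathrm{mem}_E(\mathscr T)+1.$$

*(c) Suppose that an $m$-state machine with rewards in $[-1,1]$ realizes a strict PO in some $E$, with all required value differences at least $\varepsilon\in(0,1]$. Then*
$$\mathrm{dc}(\mathscr T)\le mn\left\lceil\tfrac1{1-\gamma}\ln\tfrac3{\varepsilon(1-\gamma)}\right\rceil+2.$$

In a recurrent environment, then, a behavioral SOAP can be expressed with $O(\log nk)$ bits of memory if and only if its determinantal size is polynomial. In (c), if the environment and machine are rational, Cramer's rule makes $\log(1/\varepsilon)$ polynomial in their bit length.

**Corollary 4.3.** *Suppose that an $m$-state machine realizes a SOAP in some environment on $(\mathcal S,\mathcal A)$. Then $O(m^3n^{13}k\log k)$ states suffice in every recurrent environment on $(\mathcal S,\mathcal A)$ in which the SOAP is behavioral.*

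So the freedom to redesign the dynamics and the discount saves Alice at most a polynomial amount of memory.

### 4.2 Constructive Algorithms: Determinant to Reward

The machine of Theorem 4.1 uses the exact values of $T$ and $\gamma$. It also comes with no guarantee if Bob adapts his actions to the history. For SOAPs, both limitations can be removed.

**Theorem 4.4.** *Let $E$ be recurrent, and let a behavioral SOAP be given by a representation of integer size $D$. From this matrix and the supports of $E$, one can construct in time $\mathrm{poly}(D,n,k)$ a single machine with the following properties. They hold for every transition function with those supports and every $\gamma\in(0,1)$.*

*(a) The machine realizes the SOAP.*

*(b) Allow Bob to randomize and to use the whole history of states and actions. Every optimal such policy almost surely produces a trajectory that agrees with a single member of $\Pi_G$. Under the equal criterion, every member of $\Pi_G$ is optimal in this larger class.*

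For environments in which every policy reaches every state, even the supports are unnecessary: one machine serves them all.

Reward machines are usually taken to be deterministic. Call $E$ *noisy* if every policy uses some pair with at least two possible successors. A random first state in each episode is enough. The machine can then draw its randomness from the environment.

**Theorem 4.5.** *Let $\mathrm{dmem}_E(\mathscr T)$ be the least number of states of a deterministic machine that realizes the SOAP $\mathscr T$.*

*(a) If $E$ is recurrent and noisy and $\mathscr T$ is behavioral, then $\mathrm{dmem}_E(\mathscr T)\le\mathrm{poly}(\mathrm{dc}_{\mathbb Z}(\mathscr T),n,k)$. The machine depends on $E$ only through its supports and start state.*

*(b) If $E$ is rational, then $\mathrm{dc}_{\mathbb Z}(\mathscr T)\le\mathrm{poly}(\mathrm{dmem}_E(\mathscr T),|E|)$.*

### 4.3 Other Aspects of Reward's Memory

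If Bob sees the machine's state, he faces an ordinary MDP on $\mathcal S\times U$ with a Markov reward. Say that the machine *openly realizes* $\Pi_G$ if the members of $\Pi$ with optimal start-state value in that MDP are exactly those in $\Pi_G$.

A *nondeterministic branching program* is a directed multigraph with a source and a sink, in which each edge carries a test "$\pi(s)=a$". It accepts $\pi$ if some source–sink path passes all its tests.

**Theorem 4.6.** *Let $E$ be recurrent and $\Pi_G$ behavioral. Let $m$ be the least number of states that openly realize $\Pi_G$. Let $N$ be the least number of nodes of a nondeterministic branching program that accepts exactly $\Pi\setminus\Pi_G$. Then $N\le mn+1$ and $m\le\mathrm{poly}(N,n,k)$.*

We next consider composition. Adding two rewards does not, in general, express the intersection of their SOAPs. The passage through determinants does.

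**Theorem 4.7.** *Combine range-SOAPs of integer size at most $D$ by a formula of unions, intersections and complements with $\ell$ leaves. The result, if nonempty, is a range-SOAP of integer size $\mathrm{poly}(\ell,D,n)$.*

*In particular, suppose that each leaf is realized by a deterministic $m$-state machine in a rational recurrent $E$. Then the result is realized by a machine with $\mathrm{poly}(\ell,m,|E|)$ states, which can be deterministic if $E$ is noisy.*

Some polynomial overhead is necessary.

**Proposition 4.8.** *There are recurrent $n$-state environments with two range-SOAPs, each realized by a Markov reward, whose intersection requires $\Omega(n)$ machine states.*

Finally, recurrence cannot be dropped from Theorem 4.2(a).

**Proposition 4.9.** *There is a three-state environment with a behavioral SOAP that no bounded history-dependent reward realizes.*

## 5 Conclusion

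In recurrent environments, the memory that reward needs for a SOAP is, up to a polynomial, a property of the SOAP alone: its determinantal size. This replaces the question of whether a task is Markov with a quantitative answer for each task.

Several cases remain open. Our converse for POs excludes ties and depends on the horizon, and our machines for POs are randomized. We have not treated the trajectory orders of [1], or characterized memory in nonrecurrent environments. We have also said nothing about how quickly Bob can learn from these rewards.

## A Anticipated Questions

*(Q1) Do these results conflict with the known impossibility theorems?*

A: No. The theorems of [1, 20] concern Markov reward, and those of [9, 21] concern preferences over all lotteries or all stochastic policies. We keep the tasks of [1], which are defined on deterministic policies, and give the reward memory.

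*(Q2) The value gaps can be exponentially small relative to the rewards. Is that avoidable?*

A: Not at a fixed discount. Take two actions, identify $\Pi$ with $\{0,1\}^n$, and accept the policies of even parity. Consider any history-dependent reward in $[-1,1]$. Its expectation at time $t$ is a polynomial of degree at most $t+1$ in the policy. For $t+1<n$, that polynomial has the same mean on even and odd policies. The gap is therefore at most $2\gamma^{n-1}/(1-\gamma)$, even with unlimited memory.

*(Q3) Can one name a task that needs superpolynomial memory in a recurrent environment?*

A: Only conditionally, at present. A SOAP defined by a Boolean formula with $\ell$ tests "$\pi(s)=a$" has determinantal size $O(\ell)$: replace conjunction by multiplication and negation by $1-f$. An explicit superpolynomial bound for a behavioral SOAP would thus give a superpolynomial formula lower bound.

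On the other hand, integer determinants are computable in $\mathsf{NC}^2$ [8]. By Theorem 4.5(b), unless $\mathsf P\subseteq\mathsf{NC}^2/\mathrm{poly}$, some SOAPs with polynomial-time membership tests have no polynomial-size deterministic machines in any rational environments of polynomial bit length.

## B Proofs

We use three standard facts.

**(F1) Determinants to programs [12].** The determinant of a $d\times d$ matrix is computed by an explicit program with $O(d^3)$ nodes, whose labels are matrix entries or $\pm1$.

**(F2) Programs to determinants.** When $I-Q$ is invertible, the Schur complement gives
$$\det\begin{pmatrix}I-Q&r\\-e^\top&-\theta\end{pmatrix}=\det(I-Q)\,\big(e^\top(I-Q)^{-1}r-\theta\big).\tag{1}$$
Take $Q$ to be the nilpotent label matrix of a $d$-node program, $e$ and $r$ to indicate its source and sink, and $\theta=0$. Then (1) writes its polynomial as a determinant of dimension $d+1$.

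**(F3) Isolation [15].** Give the elements of an $N$-element set independent uniform weights in $\{1,\dots,2N\}$. Any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

Joining programs in series multiplies their polynomials, and joining them in parallel adds them.

### Theorem 4.1: every program is a value function

A *walk program* is a directed acyclic multigraph whose nodes $v$ are labeled by states $\sigma(v)$. It has a source and a sink, both labeled $s_0$. Each edge $(v,v')$ has a real weight and is of one of two kinds:

- a *silent* edge, for which $\sigma(v')=\sigma(v)$;
- an *$a$-edge*, for an action $a$ with $T(\sigma(v')\mid\sigma(v),a)>0$.

A path *obeys* $\pi$ if each of its $a$-edges leaves a node $v$ with $\pi(\sigma(v))=a$. The walk program computes $W(\pi)$, the sum over source–sink paths obeying $\pi$ of the product of their weights. Since sources and sinks share the label $s_0$, walk programs can also be added, multiplied and scaled, with $O(1)$ extra nodes per operation.

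**Lemma B.1.** *For each walk program with $N$ nodes, some machine with $2N+1$ states has $V^\pi=W(\pi)$ for all $\pi$.*

*Proof.* Let $\beta(v)$ be the total weight of the silent paths from $v$ to the sink. Let $\alpha(v,a,v')$ be the total weight of the paths from $v$ to $v'$ that consist of zero or more silent edges followed by one $a$-edge. The total weight $W_v$ of the paths from $v$ to the sink that obey $\pi$ satisfies
$$W_v=\beta(v)+\sum_{v'}\alpha\big(v,\pi(\sigma(v)),v'\big)\,W_{v'}.$$
In reverse topological order, define
$$\lambda(v)=1+\sum_{a,v':\ \alpha(v,a,v')\ne0}\frac{|\alpha(v,a,v')|\,\lambda(v')}{\gamma\,T(\sigma(v')\mid\sigma(v),a)},$$
and put $\Lambda=\lambda(\text{source})$.

The machine has states $(v,\eta)$ with $\eta=\pm1$, and an absorbing dead state that pays nothing. It starts at $(\text{source},+1)$. Suppose it reads $(s,a)$ in state $(v,\eta)$. If $s\neq\sigma(v)$, it pays nothing and dies. Otherwise it pays $\eta\Lambda\beta(v)/\lambda(v)$. For each $v'$ with $\alpha(v,a,v')\ne0$, it then moves to $(v',\eta\operatorname{sign}\alpha(v,a,v'))$ with probability
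$$\frac{|\alpha(v,a,v')|\,\lambda(v')}{\gamma\,T(\sigma(v')\mid s,a)\,\lambda(v)}.$$
These probabilities sum to less than one, and the machine dies with the remaining probability.

We claim that the value of $\pi$ from machine state $(v,\eta)$ and environment state $\sigma(v)$ is $\eta\Lambda W_v/\lambda(v)$. Argue in reverse topological order, with $a=\pi(\sigma(v))$. A move to $v'$ contributes only if the environment moves to $\sigma(v')$. That probability and the discount cancel the factor $\gamma T$ above, so the value is
$$\frac{\eta\Lambda}{\lambda(v)}\Big(\beta(v)+\sum_{v'}\alpha(v,a,v')W_{v'}\Big)=\frac{\eta\Lambda W_v}{\lambda(v)}.$$
At the initial state this equals $W(\pi)$. ∎

The product in the next proof is the device of Allender, Reinhardt and Zhou [5]. We apply it to closed walks from $s_0$, which a machine can observe one after another.

**Lemma B.2.** *Let $E$ be recurrent. For each $(s,a)$, a walk program with $O(n^9\log k)$ nodes computes $y_{s,a}(\pi)=\mathbf 1[\pi\text{ uses }(s,a)]$.*

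*Proof.* Form a layered graph on the $4n^2$ nodes $(t,z,b)$, where $0\le t<2n$, $z\in\mathcal S$ and $b\in\{0,1\}$. Label $(t,z,b)$ by $z$. Whenever $T(z'\mid z,a')>0$, add an $a'$-edge from $(t,z,b)$ to $(t+1,z',b')$. Here $b'=1$ exactly when $b=1$ or $(z,a')=(s,a)$.

A *$\pi$-tour* is a path obeying $\pi$ from $(0,s_0,0)$ to some node $(t,s_0,1)$. If a $\pi$-tour exists, then $\pi$ uses $(s,a)$. Conversely, if $\pi$ uses $(s,a)$, it can reach $s$ within $n-1$ steps and take $a$. By recurrence it can then return to $s_0$ within $n-1$ steps, so a tour exists.

For fixed $\pi$, a tour is determined by its set of nodes. Draw $J=\lceil n\log_2k\rceil+1$ independent assignments of costs in $\{1,\dots,8n^2\}$ to the nodes. Consider a policy that uses $(s,a)$. By (F3), the probability that no assignment gives it a unique cheapest tour is at most $2^{-J}$. Since $k^n2^{-J}<1$, we can fix $J$ assignments for which no policy fails in this way.

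Every tour costs at most $16n^3$. Let $C_{j,c}(\pi)$ be the number of $\pi$-tours of cost $c$ under assignment $j$. A walk program with $O(n^5)$ nodes computes it. Record the accumulated cost in each node, give all edges weight one, and join the nodes $(t,s_0,1)$ with accumulated cost $c$ silently to a sink. We claim that
$$y_{s,a}(\pi)=1-\prod_{j=1}^{J}\prod_{c=1}^{16n^3}\big(1-C_{j,c}(\pi)\big).$$
If $\pi$ does not use $(s,a)$, every count is zero. If it does, some count is exactly one and the product vanishes. The right side has a walk program with $O(J\cdot n^3\cdot n^5)$ nodes. ∎

*Proof of Theorem 4.1.* The code of $\bar\pi$ is affine in $y(\pi)$:
$$x_{s,a}=y_{s,a}\quad(a\ne a_1),\qquad x_{s,a_1}=1-\sum_{a\ne a_1}y_{s,a}.$$
Make this substitution in the program for $f$, and label all its nodes $s_0$. For each node $v$ and each pair $(s,a)$, add a copy of the walk program for $y_{s,a}$, entered from $v$ by a silent edge of weight one.

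Consider an original edge $(v,v')$ with label $c+\sum c_{s,a}y_{s,a}$. Replace it by a silent edge of weight $c$ from $v$ to $v'$ and, for each $(s,a)$, a silent edge of weight $c_{s,a}$ from the sink of $v$'s copy to $v'$. The result is a walk program for $f(\bar\pi)$ with $O(d\cdot nk\cdot n^9\log k)$ nodes. Apply Lemma B.1.

If all transitions are possible, three nodes labeled $s_0,s,s_0$ compute $y_{s,a}$. Join the first two by one edge for each action and the last two by an $a$-edge, all of weight one. This gives the bound $O(dnk)$. ∎

### Theorem 4.2 and Corollary 4.3: memory and determinantal size

*Proof.* (a) Let $A$ represent the task. Put $f=\det A$ for a range-SOAP or a PO, and $f=-(\det A)^2$ for an equal-SOAP. By (F1), $f$ has a program with $O(\mathrm{dc}(\mathscr T)^3)$ nodes. Theorem 4.1 gives $V^\pi=f(\bar\pi)$, which realizes the task because the task is behavioral.

(b) Given an $m$-state machine, define on $\mathcal S\times U$
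$$P(x)_{(s,u),(s',u')}=\sum_ax_{s,a}\,T(s'\mid s,a)\,\delta(u'\mid u,s,a),\qquad r(x)_{(s,u)}=\sum_ax_{s,a}R(u,s,a).$$
Let $e$ indicate $(s_0,u_0)$. Then $V^\pi=e^\top(I-\gamma P(\pi))^{-1}r(\pi)$.

Since $P(\pi)$ is stochastic, $\det(I-tP(\pi))$ has no zero for $t\in[0,\gamma]$. It equals one at $t=0$, so it is positive at $t=\gamma$. By (1) with $Q=\gamma P(x)$, an affine matrix of dimension $mn+1$ has a determinant with the sign of $V^\pi-\theta$. For the range criterion, choose $\theta$ strictly between the good and bad values. For the equal criterion, choose the common good value.

(c) Let $L$ be the ceiling in the statement. The polynomial $\sum_{t<L}\gamma^te^\top P(x)^tr(x)$ differs from $V^\pi$ at each policy by at most $\gamma^L/(1-\gamma)\le\varepsilon/3$. It therefore obeys the PO. It has a program with $mnL+1$ nodes, so (F2) applies.

Corollary 4.3 follows by applying (b) in the first environment and (a) in the second. ∎

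### Theorem 4.4: unknown probabilities and history-dependent agents

An *excursion* runs from one visit to $s_0$ until just before the next. A history $(s_0,a_0,\dots,s_t,a_t)$ is *generated by* $\pi$ if it has positive probability under $\pi$. We describe machines as procedures that watch excursions and flip fair coins. The bounded computation between two observations is absorbed into $\delta$. A procedure that *aborts* never pays again.

**Lemma B.3.** *In a recurrent environment there is a procedure $\mathrm{Read}(s)$ with $\mathrm{poly}(n,k)$ states that uses only the supports. It either aborts or returns an action after one or more excursions. On a history generated by $\pi$, it can return only $\bar\pi(s)$. Under $\pi$, it returns with positive probability.*

*Proof.* We use inductive counting [11, 22], with the environment supplying the witness paths. Let $X_j$ be the set of states that $\pi$ can reach within $j$ steps, so that $|X_0|=1$.

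Given $|X_j|$, a *sweep* considers the states $v$ in order and flips a coin to decide whether to claim each one. For a claimed $v$, it watches one excursion. It aborts unless that excursion visits $v$ within $j$ steps, in which case it sees $\pi(v)$. At the end, it aborts unless exactly $|X_j|$ states were claimed.

A sweep that does not abort has listed exactly the members of $X_j$, one at a time, with their actions. It succeeds with positive probability. Indeed, a shortest path to $v$ does not revisit $s_0$, and by recurrence it extends to an excursion.

A state $w$ lies in $X_{j+1}$ exactly when $w=s_0$ or $T(w\mid v,\pi(v))>0$ for some $v\in X_j$. One sweep decides this, so $n$ sweeps compute $|X_{j+1}|$. After finding $|X_{n-1}|$, make a final sweep. Return the action seen at $s$ if $s$ is listed, and $a_1$ otherwise. The procedure stores only a constant number of states, actions and counters bounded by $n$. ∎

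If every policy reaches every state, $\mathrm{Read}(s)$ can instead watch one excursion and abort unless it visits $s$. This version does not use the supports.

*Proof of Theorem 4.4.* Let $g=\det A$ under the range criterion and $g=-(\det A)^2$ under the equal criterion. In both cases $g\ge0$ on $\Pi_G$ and $g<0$ elsewhere.

Apply (F1) and expand the integer coefficients in binary, using pairs of parallel edges to double. This gives a program for $g$ of size $\mathrm{poly}(D,n,k)$ whose labels are $1$, $-1$ or single variables. Let $L$ be its number of nodes, and add a loop labeled $1$ at the sink. Its original source–sink paths now correspond bijectively to source–sink walks of length $L$. Name the edges by distinct $q$-bit strings, with $q$ as small as possible.

The machine runs two independent components and adds their rewards.

**The tester** begins idle. At each visit to $s_0$, an idle tester starts with probability $1/2$. It keeps a pointer, initially at the source, and a register $\rho\in\{0,\pm1\}$, initially $1$. It performs $L$ rounds of two steps.

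1. Flip $q$ *path coins*. If they name an edge leaving the pointer, advance along it. Otherwise set $\rho=0$.
2. Whatever those coins showed, call $\mathrm{Read}(s)$ for every $s$ in order. If an edge was taken, multiply $\rho$ by its label, evaluated with the relevant answer.

If no call aborts and the pointer ends at the sink, the tester pays $\rho$ one step after finishing. It never runs again.

**The auditor** picks a state uniformly at random and remembers the first action taken there. It pays $-2n$ the first time a different action is taken there.

Both components have $\mathrm{poly}(D,n,k)$ states and can be constructed in polynomial time.

Let $h$ be a history generated by $\pi$. Whether and when the tester finishes is independent of the path coins, and all answers of $\mathrm{Read}$ are correct. Averaging over the path coins shows that the tester's expected reward at the last step of $h$, given $h$, is
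$$p(h)\,g(\bar\pi).\tag{2}$$
Here $p(h)\ge0$ is $2^{-qL}$ times the probability, given $h$, that the tester finished at the previous step.

(a) Under $\pi\in\Pi$ the auditor never pays, and the tester finishes with positive probability. By (2), $V^\pi=c(\pi)g(\bar\pi)$ with $c(\pi)>0$. This realizes the SOAP.

(b) Call a history *good* if some member of $\Pi_G$ generates it. Given a history-dependent policy $\mu$, define $\mu'$ as follows. It follows $\mu$ until $\mu$ is about to take an action that makes the history not good. From then on it follows a member of $\Pi_G$ that agrees with all earlier actions. By (2), its expected return from that point is nonnegative. We show that the expected return of $\mu$ from the same point is negative.

Let $h$ be the first history that is not good, ending at time $t^*$. A *conflict* is an action that differs from an earlier action in the same state. Conflicts cannot occur before $t^*$. From $t^*$ until the first conflict, every history is generated only by bad policies, so (2) is nonpositive.

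Fix a trajectory with a first conflict at time $t$. From then on, the tester contributes at most $\gamma^t$, because it pays at most once. The auditor watches the offending state with probability $1/n$, so it contributes at most $-2\gamma^t$ in expectation. Hence every continuation of $h$ has nonpositive expected return from $t^*$, and those with a conflict have negative expected return.

It remains to treat the case in which, given $h$, conflicts have probability zero. Choose an extension $h'$ of $h$ that has positive probability under $\mu$ and visits as many distinct states as possible. Let $\pi$ generate $h'$, so that $\pi\notin\Pi_G$. After $h'$, the policy $\mu$ almost surely visits no new state and makes no conflict, so it acts as $\pi$ does. With positive probability the tester is still idle after $h'$, and later starts and finishes. Some term (2) is then strictly negative.

Thus $\mu'$ is at least as good as $\mu$, and strictly better if $\mu$ leaves the good histories with positive probability. An optimal policy therefore has only good histories, almost surely. Since $\Pi_G$ is finite, one member agrees with the whole trajectory. Under the equal criterion, $\mu'$ and all members of $\Pi_G$ have value zero, so those members are optimal. ∎

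### Theorem 4.5: deterministic machines

*Proof.* (a) Fix $\pi$. Its excursions are independent and identically distributed. Give an excursion $\xi$ the *mass* $\Pr^\pi(\xi)\gamma^{|\xi|}$, and give a sequence of excursions the product of their masses.

We simulate a coin by a form of von Neumann's procedure [27]. Consider the states $v$ in order, and watch two excursions for each. In each excursion, record the state that follows the first visit to $v$, or a blank if there is no visit. If the two records differ, return heads or tails according to which is larger in a fixed ordering. Otherwise move to the next $v$, and abort after the last one.

Swapping the last two excursions is a mass-preserving bijection between heads and tails. So both outcomes have the same total mass $\kappa(\pi)$. This mass is positive because $\pi$ uses a pair with two possible successors.

Now start the tester at time zero, omit the auditor, and replace every coin by this procedure, including the coins inside $\mathrm{Read}$. The resulting machine is deterministic and has polynomially many states.

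Let $w_s(\pi)>0$ be the total mass of the runs of $\mathrm{Read}(s)$ that return an answer. It does not depend on the pointer or the register. Each outcome of the $qL$ path coins therefore leads to completed runs of the same total mass, and
$$V^\pi=\gamma\Big(\kappa(\pi)^q\prod_sw_s(\pi)\Big)^{L}g(\bar\pi).$$
The factor multiplying $g(\bar\pi)$ is positive, so the SOAP is realized.

(b) Fix the updates of a realizing deterministic machine with $m$ states. Each $V^\pi$ is linear in the $mnk$ rewards. By Cramer's rule, its coefficients have $\mathrm{poly}(m,|E|)$ bits.

After scaling, the rewards and a threshold $\theta$ satisfy $V^\pi\le\theta-1$ for bad policies. For good policies they satisfy $V^\pi\ge\theta+1$ under the range criterion, or $V^\pi=\theta$ under the equal criterion. A feasible rational linear system has a solution whose bit length is polynomial in the number of variables and the largest row length, whatever the number of rows [18, Chapter 10]. Insert such a solution into the matrix from Theorem 4.2(b), and multiply by a positive common denominator. ∎

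### Theorem 4.6: visible memory

*Proof.* Let $V^*$ and $Q^*$ be the optimal values of the MDP on $\mathcal S\times U$. For $\pi\in\Pi$,
$$V^*(s_0,u_0)-V^\pi=\mathbb E^\pi\sum_t\gamma^t\big(V^*(s_t,u_t)-Q^*((s_t,u_t),\pi(s_t))\big).$$
Each term is nonnegative. So $\pi$ is suboptimal exactly when it can reach a pair $(s,u)$ at which $\pi(s)$ is a suboptimal action.

Build a graph on $\mathcal S\times U$ and one further node, the sink, with source $(s_0,u_0)$. For each possible transition from $(s,u)$ under $a$, add an edge testing $\pi(s)=a$. If $a$ is suboptimal at $(s,u)$, add an edge to the sink with the same test. This graph accepts exactly the bad policies, so $N\le mn+1$.

Conversely, take such a program with $N$ nodes, and hence at most $N^2nk$ distinct edges. The machine keeps a pointer, initially at the source. It repeatedly picks a random outgoing edge and checks its test with $\mathrm{Read}$. It aborts if there is no edge or the test fails, and otherwise advances. After reaching the sink it pays $-1$ once.

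No reward is positive. Good policies earn zero and are therefore optimal. For a bad policy $\pi$, the policy $\bar\pi$ is also bad, so the sink is reached with positive probability and $V^\pi<0$. ∎

### Theorem 4.7: Boolean combinations

*Proof.* We follow the method of Beigel, Reingold and Spielman [7]. Let $z_i$ be the determinant representing leaf $i$. At every policy, $z_i$ is a nonzero integer, and $|z_i|\le D!\,((n+1)2^D)^D\le2^B$ for some $B=\mathrm{poly}(D,n)$. Put $t=\lceil\log_9(3\ell)\rceil$ and
$$H(z)=\prod_{j=0}^B(z+2^j)^{2t},\qquad p_i=H(z_i),\qquad q_i=H(z_i)+H(-z_i)>0.$$
For $1\le z\le2^B$, every ratio $|z-2^j|/(z+2^j)$ is at most $1$, and one is at most $1/3$. Thus $H(-z)/H(z)\le9^{-t}$. It follows that $p_i/q_i\in[0,1]$ is within $1/(3\ell)$ of $\mathbf 1[z_i>0]$.

Write the formula with conjunctions and $O(\ell)$ negations. Assign the pair $(p_i,q_i)$ to leaf $i$. A conjunction maps $(p,q),(p',q')$ to $(pp',qq')$, and a negation maps $(p,q)$ to $(q-p,q)$.

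At the root, $p/q$ is the probability that the formula is true when its leaves are independently true with probabilities $p_i/q_i$. By a union bound, this is within $1/3$ of the correct truth value. So $2p-q$ is positive on the combined SOAP and negative elsewhere.

By (F1), each $p_i$ and $q_i$ has an integer program of some size $K=\mathrm{poly}(\ell,D,n)$. Each denominator is a product of at most $\ell$ of the $q_i$, and each negation adds one copy of a denominator to the numerator. So $2p-q$ has a program of size $O(\ell^2K)$ with coefficients of polynomial bit length. Apply (F2).

For the second claim, apply Theorem 4.5(b) to the leaves. Then apply Theorem 4.4 or 4.5(a) to their combination, which is behavioral because the leaves are. ∎

### Proposition 4.8: intersections need memory

*Proof.* Take two actions, $\gamma=1/2$ and $T(s'\mid s,a)=1/n$. Identify policies with points $z\in\{0,1\}^n$. The Markov value functions are exactly the affine functions of $z$, so every nonempty halfspace is a range-SOAP realized by a Markov reward.

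Consider an $m$-state machine. For $t\ge1$, the state $s_t$ is uniform and independent of $u_t$. So $(u_t)_{t\ge1}$ is a Markov chain, and
$$V^z=r_0(z)+\gamma\,\nu(z)^\top(I-\gamma P(z))^{-1}r(z).$$
Here $r_0$ is the first reward, $\nu$ is the law of $u_1$, $P$ is the chain's $m\times m$ transition matrix, and $r$ is its expected reward vector. All four are affine in $z$. Hence $(V^z-\theta)\det(I-\gamma P(z))$ is a polynomial of degree at most $m+1$ with the sign of $V^z-\theta$.

Sherstov [19] proves that there are two halfspaces on $\{0,1\}^n$ such that any polynomial positive on their intersection and negative elsewhere has degree $\Omega(n)$. For this pair, $m=\Omega(n)$. ∎

### Proposition 4.9: recurrence is needed

*Proof.* Take two actions. Let $s_0$ lead to *left* or *right* with equal probability, and make both absorbing. Accept $\pi$ when $\pi(\textit{left})\ne\pi(\textit{right})$. Every policy reaches all three states, so this SOAP is behavioral.

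Fix the action at $s_0$, and let $V_{ij}$ be the value of taking action $i$ on the left and $j$ on the right. No trajectory visits both branches, so $V_{ij}=F(i)+G(j)$ for some functions $F$ and $G$. Then $V_{12}+V_{21}=V_{11}+V_{22}$, which rules out both criteria. ∎
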